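# MULTIPLIER RULES OUTSIDE SMALL SETS AND A RADEMACHER THEOREM FOR LIPSCHITZIAN PREFERENCES

Claude

*Autonomous unpublished manuscript*

The known necessary conditions for multiobjective problems with closed preferences place the multiplier in an extended normal cone, built from all nearby level sets. We show that much smaller cones suffice once the optimal value avoids a small set depending on the preference alone. Let the objective space be separable and Asplund. For every closed preference, outside countably many antichains, the multiplier rule for a fixed ordering set remains valid, with the basic normal cone to one level set and the same normal compactness assumptions. A Lipschitzian preference is almost everywhere tangent to the Pareto order of a convex cone. If it is also monotone with respect to a solid cone, then outside a σ-directionally porous set the multiplier can be taken in the polar of a convex tangent cone. In finite dimensions this polar is almost everywhere the smallest possible cone. For a monotone complete preference, continuous or not, each value outside a σ-directionally porous set has a single functional that is a multiplier for every problem with that optimal value.

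*Keywords:* Multiobjective optimization; Closed preferences; Extremal principle; Normal compactness; Rademacher theorem; Porous sets; Asplund spaces

*Mathematical Subject Classification 2020:* Primary: 49J52, 49J53; Secondary: 90C29

## 1 Introduction

Variational analysis treats optimality in multiobjective problems as extremality of sets and describes extremality through generalized normals; see the books [12, 13, 16]. In [11] Mordukhovich applies this scheme to two notions of solution.

The first is defined by a fixed *ordering set* $\Theta$. Its multiplier lies in the basic normal cone to $\Theta$, provided that $\Theta$ is sequentially normally compact (SNC) or the graph of the cost is partially so [11, Theorem 4.2]. The second is defined by a *closed preference*, whose level sets move with the point. Its multiplier lies in the *extended normal cone* $N_+$, which collects normals to all nearby level sets. Unless the cost itself is SNC, compactness must then hold uniformly over those sets [11, Theorem 5.2]. The two results are presented in [11] as generally independent.

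The difference matters, since $N_+$ can be the whole dual space at a point whose own level set is a half-space. Earlier work either accepts limits over nearby level sets [4, 14] or adds an assumption that makes one level set sufficient, such as regularity [19] or asymptotic closedness [2]. Recent refinements of the extremal principle [7] widen the notion of extremality, but do not reduce the cone containing the multiplier.

We show that transitivity itself closes this gap at most values. Let the objective space be separable and Asplund. Each exceptional set below depends only on the preference, and so serves all costs, constraints, and Asplund decision spaces at once.

1. For *every* closed preference, outside countably many antichains, the conclusion of [11, Theorem 4.2] holds under its own compactness assumptions, with $\Theta$ replaced by the closed level set (Theorem 4.1). For a closed preference given by a utility, only countably many utility levels are exceptional.
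2. A *Lipschitzian* preference is almost everywhere tangent to the Pareto order of a closed *convex* cone (Theorem 5.3). If it is also monotone, then outside a σ-directionally porous set the multiplier lies in the polar of such a cone, which is contained in the basic normal cone (Theorem 5.5).
3. For a *monotone complete* preference, outside a σ-directionally porous set, the multiplier can be chosen *before the problem is given* (Theorem 6.1). In finite dimensions this also holds, outside a meager set, for every continuous utility without local minima (Theorem 6.2).

These theorems say nothing about exceptional values, and a particular problem may have its optimal value there. We also leave open whether a convex cone of multipliers can typically be found inside the basic normal cone for monotone preferences that are neither Lipschitzian nor complete.

Several ideas are borrowed. The counting argument of Section 4 follows Young's theorem on cluster sets [18]. Theorem 5.3 is an infinitesimal counterpart of Eisenhart's result that transitivity forces an ordering cone to be convex [9]. Its proof adapts the metric differentiability of Kirchheim [10] and its later versions [1, 8] to nonsymmetric distances. Porous exceptional sets for approximation along a sequence of scales appear, for Lipschitz functions, in [3, 15]. Monotone utilities are differentiable almost everywhere [6], but their derivatives may vanish almost everywhere and then supply no multiplier; see Example 6.3.

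Section 2 defines the preferences and problems, and Section 3 collects the tools. Sections 4, 5, and 6 contain the three groups of results, each with an example showing its limits.

Throughout, $\mathbb B$ is the closed unit ball, $\mathbb B_E:=\mathbb B\cap E$ for a subspace $E$, and $B(y,r)$ is an open ball. We write $d(y,S)$ for the distance to a set and $K^\circ:=\{y^*\mid\langle y^*,h\rangle\le0\text{ for all }h\in K\}$ for the polar cone.

## 2 Preference Relations and Optimal Solutions

By a *preference* on a Banach space $Y$ we mean an irreflexive and transitive relation $\prec$. Its *level sets* are $\mathcal L(y):=\{v\mid v\prec y\}$.

**Definition 2.1 (classes of preferences).** *The preference is* LOCALLY SATIATED *if $y\in\operatorname{cl}\mathcal L(y)$ for all $y$. It is called:*

**(i)** CLOSED *if it is locally satiated and $\operatorname{cl}\mathcal L(v)\subset\mathcal L(y)$ whenever $v\prec y$;*

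**(ii)** LIPSCHITZIAN *if it is locally satiated and each point of $Y$ has neighborhoods $U,V$ and a constant $\ell$ such that*
$$\operatorname{cl}\mathcal L(y)\cap V\subset\operatorname{cl}\mathcal L(y')+\ell\|y-y'\|\mathbb B\quad\text{for all }y,y'\in U;\tag{2.1}$$

**(iii)** MONOTONE *if there are a unit vector $e$ and $\gamma\in(0,1)$ such that $y+\operatorname{int}C\subset\mathcal L(y)$ for all $y$, where $C:=\mathbb R_+(e+\gamma\mathbb B)$;*

**(iv)** COMPLETE *if its level sets are totally ordered by inclusion.*

Item (i) is [11, Definition 2.3], with satiation imposed at every point, and (2.1) is the Lipschitz-like property of $\operatorname{cl}\mathcal L$. A monotone preference is locally satiated. By transitivity and the form of $C$ it satisfies
$$\operatorname{cl}\mathcal L(y)+\operatorname{int}C\subset\mathcal L(y),\qquad\langle v^*,e\rangle\le-\gamma\|v^*\|\quad\text{for }v^*\in C^\circ.\tag{2.2}$$

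Any *utility* $u\colon Y\to\mathbb R$ defines a complete preference by $v\prec y\iff u(v)<u(y)$. This preference is closed if $u$ is continuous and has no local minima.

For an incomplete example, take any family of equi-Lipschitzian criteria $u_i$ with $u_i(y+te)\le u_i(y)-t$ for $t\ge0$. The relation $\sup_i[u_i(v)-u_i(y)]<0$ is then a closed, monotone, and Lipschitzian preference.

By a *problem* we always mean
$$\text{minimize }f(x)\text{ with respect to }\prec\text{ subject to }x\in\Omega,\tag{2.3}$$
where $\Omega$ is a closed subset of an Asplund space $X$ and $f\colon\Omega\to Y$ is continuous. A point $\bar x\in\Omega$ is a *local optimal solution* if, for some $\rho>0$, no $x\in\Omega$ with $\|x-\bar x\|\le\rho$ satisfies $f(x)\prec f(\bar x)$. We call $f(\bar x)$ its *value*.

## 3 Tools of Variational Analysis

We follow [12]. For a closed subset $S$ of an Asplund space and $v\in S$, the *Fréchet normal cone* is
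$$\widehat N(v;S):=\Big\{v^*\ \Big|\ \limsup_{S\ni w\to v}\frac{\langle v^*,w-v\rangle}{\|w-v\|}\le0\Big\}.$$
The *basic normal cone* $N(\bar v;S)$ consists of the weak\* limits of sequences $v_k^*\in\widehat N(v_k;S)$ with $v_k\to\bar v$. The set $S$ is *SNC* at $\bar v$ if every such sequence that is weak\* null is norm null.

The extended cone $N_+$ at $\bar y$ is defined in the same way from normals $v_k^*\in\widehat N(v_k;\operatorname{cl}\mathcal L(s_k))$ with $v_k,s_k\to\bar y$. It therefore contains $N(\bar y;\operatorname{cl}\mathcal L(\bar y))$.

Let $G:=\{(x,f(x))\mid x\in\Omega\}$ be the graph of a problem, and let $\bar y=f(\bar x)$. The graph is *partially SNC* (PSNC) at $(\bar x,\bar y)$ with respect to $Y$ if $\|y_k^*\|\to0$ for all Fréchet normals $(x_k^*,y_k^*)$ at points tending to $(\bar x,\bar y)$ such that $\|x_k^*\|\to0$ and $y_k^*\xrightarrow{w^*}0$.

A *multiplier* at $\bar x$ is a nonzero $y^*\in Y^*$ with
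$$0\in D^*f_\Omega(\bar x)(y^*),\quad\text{that is,}\quad(0,-y^*)\in N\big((\bar x,\bar y);G\big).\tag{3.1}$$
If $f$ is strictly Lipschitzian at $\bar x$, then (3.1) implies $0\in\partial\langle y^*,f\rangle(\bar x)+N(\bar x;\Omega)$; see [12, Chapter 3].

**Definition 3.1 (multiplier cones).** *A cone $\Lambda\subset Y^*$ is a* MULTIPLIER CONE *at $\bar y$ if every local optimal solution with value $\bar y$, of every problem, has a multiplier in $\Lambda$. A functional $y^*\ne0$ is a* UNIVERSAL MULTIPLIER *at $\bar y$ if $\mathbb R_+y^*$ is a multiplier cone there.*

We use the following form of the approximate extremal principle. The proof is standard and is included because we need its two separate scales.

**Lemma 3.2 (approximate multipliers).** *Let $X,Y$ be Asplund, let $G\subset X\times Y$ and $S\subset Y$ be closed, and let $(\bar x,\bar y)\in G$. Assume that $y\notin S$ whenever $(x,y)\in G$ and $\|x-\bar x\|\le\rho$. Suppose that*
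$$0<\lambda<\rho/3,\qquad0<\varepsilon\le1/8,\qquad d(\bar y,S)<\varepsilon\lambda.$$
*Then there are $(x,y)\in G$, $v\in S$, $(x^*,-w^*)\in\widehat N((x,y);G)$, and $v^*\in\widehat N(v;S)$ such that*
$$\max\{\|x-\bar x\|,\|y-\bar y\|,\|v-\bar y\|\}\le3\lambda,\qquad\|v^*\|=1,\qquad\|x^*\|+\|w^*-v^*\|\le8\varepsilon.$$

**Proof.** Pick $v_0\in S$ with $\|v_0-\bar y\|<\varepsilon\lambda$, and give $X\times Y\times Y$ the sum norm. Ekeland's principle provides $z_1=(x_1,y_1,v_1)$ within $\lambda$ of $(\bar x,\bar y,v_0)$ that minimizes
$$\|y-v\|+\varepsilon\|z-z_1\|\quad\text{over }z=(x,y,v)\in G\times S\text{ with }\|x-\bar x\|\le\rho.$$
The last constraint is inactive at $z_1$, and $y_1\ne v_1$. Near $z_1$ the subgradients of $\|y-v\|$ are therefore of the form $(0,u^*,-u^*)$ with $\|u^*\|=1$.

The fuzzy sum rule [12, Theorem 2.33] gives such a $u^*$ and a Fréchet normal $(x^*,-w^*,v^*)$ to $G\times S$, at a point within $\lambda$ of $z_1$, for which each of $\|x^*\|$, $\|w^*-u^*\|$, $\|v^*-u^*\|$ is at most $2\varepsilon$. Divide this normal by $\|v^*\|\ge3/4$. △

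At a local optimal solution with value $\bar y$, the lemma applies to every closed $S\subset\mathcal L(\bar y)$. If it is applied to such sets $S_j$ with $\lambda_j,\varepsilon_j\to0$, then
$$\text{every weak* limit }y^*\text{ of a subsequence of }\{v_j^*\}\text{ satisfies (3.1).}\tag{3.2}$$

We need three kinds of small sets in a separable space $Y$.

- An *antichain* is a set containing no pair $v\prec y$.
- *Aronszajn null* sets coincide with Gauss null sets, and with Lebesgue null sets in finite dimensions. A Borel set is Aronszajn null if, for every sequence with dense span, it is a countable union of Borel sets each of which is Lebesgue null on all translates of the span of some initial segment of the sequence [5, Chapter 6]. "Almost every" refers to these sets.
- A set $P$ is *directionally porous* if for each $y\in P$ there are $h\in Y$, $c>0$, and $t_k\downarrow0$ with $B(y+t_kh,ct_k)\cap P=\emptyset$. Countable unions of such sets are *σ-directionally porous*. They are meager and lie in Aronszajn null sets [5, 15].

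By compactness of $\mathbb B_E$, a set $P$ is directionally porous if there are a finite-dimensional subspace $E$ and $c>0$ such that
$$\text{for all }y\in P\text{ and all small }r>0,\text{ some }w\in y+2r\mathbb B_E\text{ has }B(w,cr)\cap P=\emptyset.\tag{3.3}$$

From now on, $E_1\subset E_2\subset\cdots$ are finite-dimensional subspaces with dense union in $Y$. For a monotone preference we take $e\in E_1$.

## 4 Multipliers for Arbitrary Closed Preferences

Our first theorem carries the necessary conditions for ordering sets over to closed preferences. It assumes nothing about how the level sets vary.

**Theorem 4.1 (basic normals outside countably many antichains).** *Let $\prec$ be a closed preference on a separable Asplund space $Y$. There is a countable union of antichains $Z\subset Y$ with the following property. Let $\bar x$ be a local optimal solution of a problem, with value $\bar y\notin Z$. Assume that either $\operatorname{cl}\mathcal L(\bar y)$ is SNC at $\bar y$, or the graph of the problem is PSNC at $(\bar x,\bar y)$ with respect to $Y$. Then there is $y^*$ with*
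$$0\ne y^*\in N\big(\bar y;\operatorname{cl}\mathcal L(\bar y)\big)\cap\ker D^*f_\Omega(\bar x).\tag{4.1}$$

**Proof.** Fix a metric for the weak\* topology on the dual unit ball. Let $\mathcal W$ be the countable family of finite, possibly empty, unions of closed metric balls with rational radii and centers in a countable dense set. Let $\mathcal U$ be a countable base of open sets in $Y$.

For $U\in\mathcal U$ and $W\in\mathcal W$, let $P(U,W)$ be the set of $y\in U$ such that $W$ contains all unit Fréchet normals to $\operatorname{cl}\mathcal L(y)$ at points of $U$. For $V\in\mathcal U$ put
$$Z(U,W,V):=\big\{y\in P(U,W)\cap V\ \big|\ \mathcal L(y)\cap P(U,W)\cap V=\emptyset\big\}.$$
Each of these sets is an antichain. Let $Z$ be their union. By construction,
$$\bar y\in P(U,W)\setminus Z\quad\Longrightarrow\quad\bar y\in\operatorname{cl}\big[\mathcal L(\bar y)\cap P(U,W)\big].\tag{4.2}$$

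Now take $\bar x$ and $\bar y$ as in the statement. Let $D_i$ be the set of unit Fréchet normals to $\operatorname{cl}\mathcal L(\bar y)$ at points of $B(\bar y,1/i)$, and let $\Gamma:=\bigcap_i\operatorname{cl}^*D_i$. By metrizability, each element of $\Gamma$ is the limit of a sequence of unit normals at points tending to $\bar y$. Hence $\Gamma\subset N(\bar y;\operatorname{cl}\mathcal L(\bar y))$, and $0\notin\Gamma$ in the SNC case.

For each $j$ choose $W_j\in\mathcal W$ that contains $\Gamma$ in its relative interior and lies within $1/j$ of $\Gamma$; take $W_j=\emptyset$ if $\Gamma=\emptyset$. By compactness, $D_i\subset W_j$ for large $i$. Thus $\bar y\in P(U_j,W_j)$ for some $U_j\in\mathcal U$.

Choose $\lambda_j<\min\{1/(8j),\rho/3\}$ with $\bar y+3\lambda_j\mathbb B\subset U_j$. By (4.2) there is $s_j\in P(U_j,W_j)$ with $s_j\prec\bar y$ and $\|s_j-\bar y\|<\lambda_j^2$. Since the preference is closed,
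$$s_j\in S_j:=\operatorname{cl}\mathcal L(s_j)\subset\mathcal L(\bar y).$$
Apply Lemma 3.2 to $S_j$ with $\varepsilon=\lambda=\lambda_j$. The resulting unit normal $v_j^*$ is based at a point of $U_j$, so $v_j^*\in W_j$. In particular $\Gamma\ne\emptyset$.

A subsequence of $\{v_j^*\}$ converges weak\* to some $y^*\in\Gamma$, which satisfies (3.1) by (3.2). In the SNC case $y^*\ne0$ because $0\notin\Gamma$. In the PSNC case $y^*\neq0$ because $\|x_j^*\|\to0$ while $\|w_j^*\|\to1$. △

Both compactness alternatives are automatic in finite dimensions. A chain meets each antichain at most once, and a utility is constant on each antichain. This gives the following consequence.

**Corollary 4.2 (countably many exceptions).** *In Theorem 4.1, every subset of $Y$ that is totally ordered by $\prec$ contains at most countably many points of $Z$. If $\prec$ is defined by a utility $u$, then $u(Z)$ is at most countable.*

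The countable set of utility levels cannot be made smaller.

**Example 4.3 (any countable set of levels can be exceptional).** Given real numbers $\tau_n$, put $c_n:=(3n,\tau_n-1)\in\mathbb R^2$ and
$$u(y):=\max\Big\{y_2,\ \sup_n\big(\tau_n-2\|y-c_n\|\big)\Big\}.$$
The $n$th term exceeds $y_2$ only in $B(c_n,1)$, so $u$ is continuous.

It has no local minima. This is clear where only one term is active. Where two are active, move slightly along the circle about $c_n$ so as to lower $y_2$, and then slightly outward. At the lowest point of the circle, move straight down.

Each $c_n$ is a strict local maximizer with $u(c_n)=\tau_n$. Hence $N(c_n;\operatorname{cl}\mathcal L(c_n))=\{0\}$, and (4.1) fails for the problem whose only feasible value is $c_n$.

The same peaks show what Theorem 4.1 gains. Place small copies of them in the gaps of $\mathbb R\times F_0$, where $F_0$ is a Cantor set of positive measure, so that they accumulate at every point of $\mathbb R\times F_0$. On this set $N_+=\mathbb R^2$, while the basic normal cone is a ray.

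## 5 Lipschitzian Preferences and Tangent Pareto Cones

A convex cone $K$ generates the Pareto order whose level set at $a$ is $a+K$. We show that Lipschitzian preferences have this form on small scales.

Write $A_k\to A$ if $d(b,A_k)\to0$ for $b\in A$ and $\liminf d(b,A_k)>0$ for $b\notin A$.

**Definition 5.1 (tangent Pareto cones).** *A closed convex cone $K$ is a* TANGENT PARETO CONE *at $y$ along a sequence $t_k\downarrow0$ if*
$$\frac{\operatorname{cl}\mathcal L(y+t_ka)-y}{t_k}\longrightarrow a+K\quad\text{for every }a\in Y.\tag{5.1}$$

We first differentiate nonsymmetric distances.

**Lemma 5.2 (differentiation of quasi-metrics).** *Let $U$ be an open ball in a separable Banach space $Y$. Let $q\colon U\times U\to[0,\infty)$ satisfy*
$$q(y,y'')\le q(y,y')+q(y',y''),\qquad q(y,y')\le\ell\|y-y'\|.$$
*Consider the existence of a continuous sublinear function $p$ such that*
$$t^{-1}q(y+ta,y+tb)\to p(b-a)\quad\text{for all }a,b\in Y.\tag{5.2}$$

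**(i)** *For almost every $y\in U$ there is $p$ satisfying (5.2) as $t\downarrow0$.*

**(ii)** *For every $y\in U$ outside a σ-directionally porous set there is $p$ satisfying (5.2) along some sequence $t_k\downarrow0$.*

**Proof.** The function $q$ is $\ell$-Lipschitzian in each variable. Hence the quotients in (5.2) are equi-Lipschitzian in $(a,b)$.

*Assertion (i) in finite dimensions.* Take a dense sequence $\{z_n\}\subset U$ and put $g_n:=q(z_n,\cdot)$. Then $q(y,y')=\sup_n[g_n(y')-g_n(y)]$. At almost every $y$ all the $g_n$ are differentiable, and we set
$$p_y(h):=\sup_n\langle\nabla g_n(y),h\rangle.$$
This function is sublinear and $\ell$-Lipschitzian. The lower limit in (5.2) is at least $p_y(b-a)$.

For the upper limit, let $y$ also be a Lebesgue point of $w\mapsto p_w(h)$ for all $h$ in a countable dense set. Fix such an $h$, a vector $a$, and $\eta>0$. For small $t$ and almost every $w$ near $y$, Fubini's theorem gives
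$$q(w,w+th)\le\int_0^tp_{w+sh}(h)\,ds.$$
Average over $w\in y+ta+\eta t\mathbb B$ and use the Lebesgue point property to obtain
$$q(y+ta,y+ta+th)\le t\,p_y(h)+o(t)+2\ell\eta t.$$
Since $\eta$ is arbitrary, (5.2) follows for the dense set of differences $b-a=h$, and then for all $a,b$.

*Assertion (i) in general.* Take any sequence with dense span, and let $F_n$ be the span of its first $n$ terms. Let $Z_n$ be the set of $y$ at which, for some $a,b\in F_n$, the quotients
$$t^{-1}q(y+ta,y+tb)\quad\text{and}\quad t^{-1}q\big(y,y+t(b-a)\big)$$
do not converge to a common limit. This set is Borel. By the previous step it is null on each translate of $F_n$.

By the equi-Lipschitz property, $\bigcup_nZ_n$ is the set where this happens for some $a,b\in Y$. So the union does not depend on the sequence, and it is Aronszajn null. Outside it, $p(h):=\lim t^{-1}q(y,y+th)$ satisfies (5.2). This $p$ is positively homogeneous, and it is subadditive by the triangle inequality.

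*Assertion (ii).* Fix $n$ and write $E:=E_n$. Call $q$ *$\delta$-flat at $(w,s)$* if $w+ns\mathbb B_E$ lies in its domain and some $\ell$-Lipschitzian sublinear function $p$ on $E$ satisfies
$$\max_{a,b\in n\mathbb B_E}\big|s^{-1}q(w+sa,w+sb)-p(b-a)\big|<\delta.$$

The functions on $\mathbb B_E\times\mathbb B_E$ that satisfy the hypotheses of the lemma form a compact set in the uniform norm. By the finite-dimensional case, each of them is $1/n$-flat at some pair $(w,s)$, and this persists under small uniform perturbations. A finite subcover gives $c>0$ such that $s\in[c,1]$ can always be achieved.

Apply this to $r^{-1}q(y+r\,\cdot,y+r\,\cdot)$ for $y\in U$ and small $r$. We find that $q$ is $1/n$-flat at some $(w,s)$ with $w\in y+r\mathbb B_E$ and $cr\le s\le r$. It is then $2/n$-flat at $(y',s)$ for all $y'\in B(w,s/(2\ell n))$.

Let $P_n$ be the set of $y\in U$ such that $q$ is not $2/n$-flat at $(y,s)$ for any $s<1/n$. We have shown that $P_n$ satisfies (3.3).

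If $y\notin\bigcup_nP_n$, we obtain scales $s_n\to0$ and $\ell$-Lipschitzian subl. functions $p_n$ on $E_n$. A subsequence of $\{p_n\}$ converges pointwise on $\bigcup_nE_n$. The continuous extension of its limit satisfies (5.2) along the corresponding scales. △

**Theorem 5.3 (Rademacher theorem for Lipschitzian preferences).** *Let $\prec$ be a Lipschitzian preference on a separable Banach space.*

**(i)** *At almost every $y$ there is a closed convex cone $K(y)$ that is a tangent Pareto cone along every sequence $t_k\downarrow0$.*

**(ii)** *At every $y$ outside a σ-directionally porous set there is a tangent Pareto cone along some sequence $t_k\downarrow0$.*

**Proof.** By separability it suffices to work near a fixed point $y_0$. Choose $r$ so that (2.1) holds with $U=B(y_0,r)$ and $V=B(y_0,3r)$. Put $\delta(z,y):=d(z,\mathcal L(y))$.

For $z,y\in U$, local satiation gives $\delta(z,y)<2r$. Almost nearest points to $z$ in $\mathcal L(y)$ therefore lie in $V$, and (2.1) shows that $\delta(z,\cdot)$ is $\ell$-Lipschitzian on $U$. Define
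$$q(y,y'):=\sup_{z\in U}\big[\delta(z,y)-\delta(z,y')\big].$$
Taking $z=y'$ gives $q(y,y')\ge d(y',\mathcal L(y))\geq0$. Thus $q$ satisfies the hypotheses of Lemma 5.2.

Transitivity supplies the reverse estimate. If $v\in\mathcal L(y)\cap U$, then $\mathcal L(v)\subset\mathcal L(y)$, and hence
$$\delta(z,y)\le\delta(z,v)\le\delta(z,y')+\ell\|v-y'\|.$$
For $y,y'\in B(y_0,r/3)$, almost nearest points to $y'$ in $\mathcal L(y)$ lie in $U$. Consequently
$$d\big(y',\mathcal L(y)\big)\le q(y,y')\le\ell\,d\big(y',\mathcal L(y)\big).\tag{5.3}$$

Suppose that (5.2) holds at $y\in B(y_0,r/3)$ along $\{t_k\}$. Since $p$ is nonnegative, continuous, and sublinear, $K:=\{p=0\}$ is a closed convex cone. By (5.3), the distance from $b$ to the left-hand side of (5.1) tends to zero if $b-a\in K$, and has positive lower limit otherwise. Both assertions now follow from Lemma 5.2. △

The next lemma turns convex approximations of a level set into multipliers. One sequence of scales is enough, and no uniformity in the direction is required.

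**Lemma 5.4 (multipliers from inner cones).** *Let $\prec$ be a monotone preference on a separable Asplund space. Let $K$ be a closed convex cone, and let $t_k\downarrow0$ satisfy*
$$d\big(\bar y+t_kh,\mathcal L(\bar y)\big)=o(t_k)\quad\text{for every }h\in K.\tag{5.4}$$
*Then $K^\circ$ is a multiplier cone at $\bar y$.*

**Proof.** Let $\{h_i\}$ be dense in $K$, and put $Q_j:=\operatorname{co}\{0,h_1,\dots,h_j\}$. The convergence in (5.4) is uniform on the compact set $Q_j$. So we can choose $t=t_{k(j)}<1/j$ with
$$d\big(\bar y+th,\mathcal L(\bar y)\big)<\gamma t/j^2\quad\text{for all }h\in Q_j.$$
The set
$$S_j:=\bar y+t\big(Q_j+j^{-2}e\big)+C$$
is closed and convex. Each of its points has the form $l+tj^{-2}(e+b)+c$ with $l\in\mathcal L(\bar y)$, $\|b\|<\gamma$, and $c\in C$. Hence $S_j\subset\mathcal L(\bar y)$ by (2.2). Moreover, $d(\bar y,S_j)\le t/j^2$.

Given a local optimal solution with value $\bar y$, apply Lemma 3.2 for large $j$ with $\lambda=t/j$ and $\varepsilon=2/j$. The resulting unit functional $v_j^*$ attains its maximum over $S_j$ at a point within $3t/j$ of $\bar y$. Therefore
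$$v_j^*\in C^\circ\quad\text{and}\quad\langle v_j^*,h\rangle\le3/j+1/j^2\quad\text{for all }h\in Q_j.$$
A weak\* subsequential limit $y^*$ belongs to $K^\circ$ and satisfies $\langle y^*,e\rangle\le-\gamma$ by (2.2). It is a multiplier by (3.2). △

**Theorem 5.5 (convex multiplier cones).** *Let $\prec$ be a monotone Lipschitzian preference on a separable Asplund space $Y$. Every $\bar y$ outside a σ-directionally porous set has a tangent Pareto cone along some sequence. For any such cone $K$, the polar $K^\circ$ is a multiplier cone at $\bar y$, and*
$$K^\circ\subset N\big(\bar y;\operatorname{cl}\mathcal L(\bar y)\big).\tag{5.5}$$
*If $\dim Y<\infty$, then at almost every $\bar y$ the cone $K(\bar y)^\circ=\widehat N(\bar y;\operatorname{cl}\mathcal L(\bar y))$ is the smallest multiplier cone.*

**Proof.** Theorem 5.3(ii) provides $K$. Condition (5.1) with $a=0$ gives (5.4), so Lemma 5.4 applies.

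To prove (5.5), take $0\ne y^*\in K^\circ$. Since $C\subset K$, we may normalize by $\langle y^*,e\rangle=-1$. The set
$$A_j:=\big\{h\in\mathbb B_{E_j}\ \big|\ \langle y^*,h\rangle\ge j^{-2}\big\}$$
is compact and disjoint from $K$. By (5.1) there is $t=t_{k(j)}<1/j$ for which $\bar y+tA_j$ is disjoint from $S:=\operatorname{cl}\mathcal L(\bar y)$.

Apply Lemma 3.2 with $X=\{0\}$ and $G=\{0\}\times(\bar y+tA_j)$, at the base point $\bar y-tj^{-2}e$, taking $\lambda=t/j$ and $\varepsilon=2/j$. For large $j$ the constraint $\|h\|\le1$ is inactive at the resulting point of $G$. Thus $w_j^*=\alpha_jy^*$ on $E_j$, where $\alpha_j=-\langle w_j^*,e\rangle$.

Since $S+C\subset S$, the unit normal $v_j^*$ to $S$ lies in $C^\circ$. It follows from (2.2) and $\|w_j^*-v_j^*\|\to0$ that, along a subsequence, $\alpha_j\to\alpha\in[\gamma,1]$. Then $v_j^*\xrightarrow{w^*}\alpha y^*$, which proves (5.5).

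Finally, let $\dim Y<\infty$ and let $\bar y$ be as in Theorem 5.3(i). Then $K(\bar y)$ is the contingent cone to $S$ at $\bar y$, and its polar is $\widehat N(\bar y;S)$.

Take a nonzero $y^*$ in this cone. By [16, Theorem 6.11] there is a $C^1$ function $g$ with $\nabla g(\bar y)=y^*$ whose unique maximizer over $S$ is $\bar y$. Let $f$ be the identity on $\Omega:=\{g\ge g(\bar y)\}$. Then $\bar y$ is optimal, and its only multipliers are the positive multiples of $y^*$. Hence every multiplier cone contains $y^*$. △

Inclusion (5.5) can be strict almost everywhere. Take $u(y)=y_2-\varphi(y_1)$, where $\varphi$ is Lipschitzian and $\varphi'$ takes both values $\pm1$ in every interval. The basic normal cone contains $(\pm1,1)$ at every point, whereas $K(y)^\circ$ is a ray.

Monotonicity cannot be dropped from Theorem 5.5, even where the tangent cone is solid.

**Example 5.6 (failure without monotonicity).** Let $F_0\subset\mathbb R$ be a Cantor set of positive measure, and let $F:=F_0\times F_0$. On $\mathbb R^2\times\mathbb R$ define $(z',\tau')\prec(z,\tau)$ to mean that $\tau'<\tau$ and
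$$\text{either }z'=z,\quad\text{or }z'\in F\text{ and }\|z'-z\|\le\tau-\tau'.$$
This relation is transitive, and $\operatorname{cl}\mathcal L(y)=\mathcal L(y)\cup\{y\}$, so it is closed. It satisfies (2.1) with $\ell=2$: translate points of the first kind by $y'-y$, and lower points of the second kind by $2\|y-y'\|$.

If $z\in F$ is a density point, the tangent Pareto cone at $(z,\tau)$ is $K=\{(\zeta,\sigma)\mid\|\zeta\|\le-\sigma\}$. Every nonzero element of $K^\circ$ has positive last coordinate.

Choose $z_k$ within $2^{-k}$ of $z$ with both coordinates outside $F_0$. Join consecutive points by two segments parallel to the axes. This gives a Lipschitzian path $\pi$ with $\pi(0)=z$ and $\pi(s)\notin F$ for $s>0$.

Put $f(x):=(\pi(x^2),\tau-x)$ on a short interval $\Omega=[0,\delta]$. Then $\bar x=0$ is optimal, and $f$ is strictly differentiable at $0$ with derivative $(0,0,-1)$. Every multiplier therefore has nonpositive last coordinate. So $K^\circ$ fails to be a multiplier cone on a set of positive measure.

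## 6 Universal Multipliers for Complete Preferences

For monotone complete preferences, no Lipschitz property is needed and the multiplier cone shrinks to a ray. The preference need not be continuous or closed.

**Theorem 6.1 (one multiplier for all problems).** *Let $\prec$ be a monotone complete preference on a separable Asplund space $Y$. Then every $\bar y$ outside a σ-directionally porous set has a universal multiplier.*

**Proof.** Let $O_n$ be the set of $y$ for which there are $s\in(0,1/n)$ and a unit functional $l^*$ on $E_n$ such that
$$d\big(y+sh,\mathcal L(y)\big)\le3s/n\quad\text{whenever }h\in n\mathbb B_{E_n}\text{ and }\langle l^*,h\rangle\le0.\tag{6.1}$$

*Step 1: the complement of $O_n$ is directionally porous.* Give $E:=E_n$ a Euclidean norm $|\cdot|\ge\|\cdot\|$. Choose $R\ge1$ with $|h|\le R$ on $n\mathbb B_E$. For $y\in Y$ and $0<r<1/n$ put
$$s:=\frac r{nR^2},\qquad D:=\{y+h\mid h\in E,\ |h|\le r\}.$$
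Take a finite $s/(2n)$-net in $D$. By completeness, some point $w$ of the net has the largest level set. By local satiation, the whole net lies in $\operatorname{cl}\mathcal L(w)$.

Let $l^*$ be a unit functional proportional, with positive factor, to the Euclidean inner product with $w-y$. If $w=y$, take any unit functional. For $h\in n\mathbb B_E$ with $\langle l^*,h\rangle\le0$ we have
$$|w+sh-y|\le\sqrt{r^2+s^2R^2}\le r+\frac s{2n}.$$
Thus $w+sh$ is within $s/(2n)$ of $D$, and $d(w+sh,\mathcal L(w))\le s/n$.

Now take $y'\in B(w-se/n,\gamma s/n)$. Then $w-y'\in\operatorname{int}C$, so $\mathcal L(w)\subset\mathcal L(y')$. Also $\|w-y'\|\le2s/n$. Hence (6.1) holds at $y'$.

The center of this ball lies in $y+2r\mathbb B_E$, and its radius is a fixed multiple of $r$. This verifies (3.3) for $Y\setminus O_n$.

*Step 2: passage to the limit.* Let $\bar y\in\bigcap_nO_n$, with corresponding $s_n$ and $l_n^*$. Suppose that $3/n<\gamma/2$. We claim that $\langle l_n^*,h\rangle>0$ for every $h\in E_n$ with $\|h+e\|\le\gamma/2$.

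Otherwise (6.1) gives $v\prec\bar y$ with $\|v-\bar y-s_nh\|<\gamma s_n/2$. Then $\bar y-v\in\operatorname{int}C$, so $\bar y\prec v\prec\bar y$, which is impossible. The claim yields $\langle l_n^*,e\rangle\le-\gamma/2$.

Extend each $l_n^*$ to a unit functional on $Y$, and pass to a subsequence converging weak\* to $y^*$. Then $y^*\ne0$. If $h\in\bigcup_nE_n$ and $\langle y^*,h\rangle<0$, then (6.1) applies to $h$ for all large $n$ in the subsequence.

Such vectors are dense in $K:=\{h\mid\langle y^*,h\rangle\le0\}$, so (5.4) holds for this half-space. Lemma 5.4 shows that $K^\circ=\mathbb R_+y^*$ is a multiplier cone. △

In finite dimensions, continuity can replace monotonicity if smallness is understood in the sense of category.

**Theorem 6.2 (universal multipliers for continuous utilities).** *Let $u\colon\mathbb R^m\to\mathbb R$ be continuous and have no local minima. Then the preference defined by $u$ has a universal multiplier at every point outside a meager set.*

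**Proof.** Use the Euclidean norm. Let $O_n$ consist of those $y$ for which there are $c$ and $r\in(0,1/n)$ with
$$\max_{c+r\mathbb B}u<u(y),\qquad\|y-c\|<(1+1/n)r.$$
This set is open.

To see that it is dense, take any $y$ and a point $c$ close to $y$ with $u(c)<u(y)$. The function $M(r):=\max_{c+r\mathbb B}u$ is continuous, nondecreasing, and nonconstant on $[0,\|y-c\|]$. This interval therefore contains $0<r<r'<(1+1/n)r$ with $M(r)<M(r')$. A maximizer of $u$ over $c+r'\mathbb B$ lies in $O_n$ and within $2\|y-c\|$ of $y$.

Let $\bar y\in\bigcap_nO_n$, with corresponding balls $S_n=c_n+r_n\mathbb B\subset\mathcal L(\bar y)$. Along a subsequence, $(\bar y-c_n)/r_n$ converges to a unit vector $y^*$.

Given a local optimal solution with value $\bar y$, apply Lemma 3.2 to $S_n$ with $\lambda=r_n/\sqrt n$ and $\varepsilon=1/\sqrt n$. The unit normal is $v_n^*=(v_n-c_n)/r_n$, where $\|v_n-\bar y\|\le3r_n/\sqrt n$. Hence $v_n^*\to y^*$ along the same subsequence, and (3.2) completes the proof. △

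Our last example shows that these multipliers need not come from tangent hyperplanes. It also shows that Theorem 5.3(i) fails if the Lipschitz condition is replaced by a Hölder condition of any order below one.

**Example 6.3 (a monotone utility with no tangent cone almost everywhere).** Fix $\theta\in(0,1/2)$. Let $\mu$ be the periodic measure on $\mathbb R$ under which the binary digits on $[0,1)$ are independent and equal to $0$ with probability $\theta$. Its distribution function $a$ is continuous, strictly increasing, and singular [17]. Put
$$u(y):=a(y_1)+a(y_2).$$
This preference is closed, complete, and monotone, and $\nabla u=0$ almost everywhere.

Set $\alpha:=-\log_2(1-\theta)$ and $\beta:=-\log_2\theta$. Intervals of length at most one satisfy $(|I|/4)^\beta\le\mu(I)\le4|I|^\alpha$. Hence the level sets are locally Hölder continuous of order $\alpha/\beta$, which tends to $1$ as $\theta\to1/2$.

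Let $I_n(\tau)$ be the dyadic interval of length $2^{-n}$ containing $\tau$, and let $\kappa:=(1-\theta)/\theta$. For $y$ uniformly distributed in the unit square,
$$\mu\big(I_n(y_2)\big)=\kappa^{T_n}\mu\big(I_n(y_1)\big),$$
where $T_n$ is a symmetric random walk with steps $0,\pm1$. Let $n_j$ be its first visit to $-3j$, which is almost surely finite.

By the strong Markov property and the Borel–Cantelli lemma, for infinitely many $j$ the two digits following the $n_j$th are $01$ in both coordinates. For these $j$ put $t_j:=2^{-n_j}/j$.

Fix $h$ with $h_1\ne0$. For large $j$, each $y_i+t_jh_i$ stays in $I_{n_j}(y_i)$, and so
$$\frac{|a(y_2+t_jh_2)-a(y_2)|}{|a(y_1+t_jh_1)-a(y_1)|}\le\kappa^{-3j}\Big(\frac{4j}{|h_1|}\Big)^\beta\longrightarrow0.$$
Thus $u(y+t_jh)-u(y)$ eventually has the sign of $h_1$. By monotonicity, $(\operatorname{cl}\mathcal L(y)-y)/t_j\to\{h_1\le0\}$. By symmetry, another sequence gives the limit $\{h_2\le0\}$.

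At almost every point, then, the rescaled level sets have no limit as $t\downarrow0$. Nevertheless, Lemma 5.4 shows that both $(1,0)$ and $(0,1)$ are universal multipliers there.
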